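\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs,natbib,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Cl}{\mathsf{C}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{When Can the Price Be the Posterior?\\
Feasible Trader Populations and Sharp Manipulation Ceilings\\
in Prediction Markets with Latent Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent-type model of a prediction market attaches two probabilities to the same event: the quoted price, and the Bayesian posterior computed from the price--volume history. We ask which populations of informed, noise and manipulative traders allow the two to coincide. A population specifies the weight \(\rho_k\) of each type and the amount \(d_k\) by which the outcome shifts that type's log-odds increment. The noise laws are left free.

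When impacts add over the trades in a period, we give an exact criterion. The price can be the posterior at some volume if and only if it can at all large volumes, and this holds if and only if an explicit second-order recursion, driven by the Cram\'er transform of the population, stays positive. If no manipulator has more than twice the impact of the weakest informed type, the criterion reduces to \(\sum_k\rho_ke^{-d_k/2}<1\). The factor two is optimal.

For a single trade we find the sharp ceiling on the share of manipulators whose impact has magnitude at least \(b\). They can be a majority exactly when \(b<\log2\). For weak signals, the single-trade threshold depends on the denominator of a ratio of impacts. Finally, a noise law common to all types always suffices for a wholly informed population, but otherwise fails for almost every choice of weights.
\end{abstract}

\section{Introduction}
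\label{sec:intro}

The price in a prediction market is commonly read as the probability of the event given what the market has revealed. \citet{MMB} set this reading aside and treat the price as data. In their model, each log-odds increment comes from a latent trader type, which may be informed, uninformed or manipulative, and an analyst recovers the outcome \(Y\in\{0,1\}\) by Bayes' rule. Nothing in the model ties the analyst's posterior to the price.

This paper asks when the two can agree. We fix the prevalence of each type and the effect of the outcome on its trades, and we allow the market to supply any noise whatever. If some choice makes the price equal to the posterior, we call the population \emph{feasible}. An infeasible population leads to mispricing in every model of the class.

A first guess is that feasibility is decided by the sign of the \emph{effective informativeness} \(\eta=\sum_k\rho_kd_k\) of \citet[Definition~4.3]{MMB}. The condition \(\eta>0\) is necessary, but it is not sufficient. A second guess is that manipulators must be a minority. This is neither necessary nor sufficient.

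\subsection{Contributions}

\paragraph{An exact feasibility criterion.} We define the \emph{clearance} of a population by a scalar recursion and prove that its sign decides feasibility at large volume (Theorem~\ref{thm:main}). The result covers every finite population, including boundary cases. For comparable impacts it becomes a single inequality (Corollary~\ref{cor:closed}).

\paragraph{Sharp limits for a single trade.} We determine the supremum of the share of manipulators of a given strength (Theorem~\ref{thm:ceiling}). The bound is a sharp inequality for arbitrary couplings of a log-likelihood ratio under its two hypotheses. We also compute the weak-signal threshold for three types, which is discontinuous at every rational ratio of impacts (Theorem~\ref{thm:weak}).

\paragraph{Rigidity under common noise.} Once noise traders or manipulators are present, the noise must depend on the type, except for a null set of weights. For two types we list all the exceptions (Theorem~\ref{thm:common}).

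\subsection{Paper Organization}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} reduces the question to a coupling problem. Section~\ref{sec:theory} states the results and outlines the arguments. Section~\ref{sec:examples} works through examples, and Section~\ref{sec:discussion} discusses limitations. Complete proofs are in the Appendix.

\section{Background and Related Work}
\label{sec:related}

The question touches three literatures: market manipulation, calibration and size biasing, and the comparison of statistical experiments.

\subsection{Prediction Markets and Manipulation}

In \citet{Kyle} and \citet{GM}, a market maker sets the price equal to a conditional expectation, so efficiency is part of the equilibrium concept. \citet{HO} showed in such a setting that a manipulator can improve accuracy. Recent work studies large biased traders by simulation \citep{Smart} and manipulation of the settlement price \citep{Dai}. \citet{MMB} study identifiability, concentration and stability of the posterior without assuming efficiency.

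We impose efficiency on their reduced-form model and derive the restrictions it places on the population. No preferences or strategies enter.

\subsection{Calibration and Size Biasing}

A score is its own log-likelihood ratio when its two densities satisfy \(f_1(x)=e^xf_0(x)\). \citet{vLB} discuss this identity and its Gaussian solutions. After exponentiation, it says that one variable is the size-biased version \(W^*\) of another variable \(W\); see \citet{AGK}. The case \(W^*\overset d=cW\), which corresponds to one type, is completely understood \citep{LG,AGK}. \citet{Pakes} studied the case in which \(c\) is replaced by an independent random factor.

Here the factor may depend on \(W\), and the unknown is the law of the factor. Two of our constructions extend known ones. Lemma~\ref{lem:ladder} generalizes the discrete Chihara--Leipnik laws described by \citet{AGK}. The infinite product in Theorem~\ref{thm:common}(a) is a two-sided form of the products used for independent factors.

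\subsection{Comparison of Experiments and Coherent Opinions}

Relations between laws often simplify under convolution. \citet{AN} used large deviations to compare convolution powers in the stochastic order. \citet{MPST} characterized large-sample Blackwell dominance, for generic pairs, by R\'enyi divergences. \citet{PST} asked when independent noise can create stochastic dominance. Separately, \citet{BPi} and \citet{BPa} bounded the probability that two calibrated forecasters disagree strongly.

Theorems~\ref{thm:main} and~\ref{thm:common} ask the analogous convolution and noise questions for calibration. Theorem~\ref{thm:ceiling} resembles the disagreement bounds, but it compares one forecaster under two outcomes. We know of no earlier characterization of the couplings considered here.

\section{Model and Bayesian Formulation}
\label{sec:model}

\subsection{Outcome, Increments, and Latent Types}

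We use the model of \citet{MMB} with a known nuisance parameter. Let \(\Pbb(Y=1)=\pi_0\in(0,1)\), let \(P_t\) be the price, and put \(X_t=\log(P_t/(1-P_t))\). Volumes form a fixed design, and the increments \(\Delta X_t\) are independent given \(Y\). At a given volume, type \(k\in\{1,\dots,K\}\) is drawn with probability \(\rho_k\), and
\begin{equation}
\Delta X=m_{k,Y}+s_k\varepsilon,\qquad \varepsilon\sim G_k,
\label{eq:model}
\end{equation}
where \(s_k>0\) and \(G_k\) has a density. Only the location \(m_{k,Y}\) depends on the outcome. Write \(f_y\) for the density of \(\Delta X\) given \(Y=y\).

The \emph{impact} of type \(k\) is \(d_k:=m_{k,1}-m_{k,0}\). The type is informed, noise or manipulative according as \(d_k\) is positive, zero or negative. The \emph{population} is the finitely supported law
\[
\mu:=\sum_k\rho_k\delta_{d_k}.
\]
We let \(D\sim\mu\) and \(\eta:=\Ebb D\). The smallest and largest atoms of \(\mu\) are \(d_-\) and \(d_+\).

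\subsection{Efficiency and Calibrated Pairs}

Let \(H_t\) be the price--volume history, with \(P_0=\pi_0\). The market is \emph{efficient} if \(P_t=\Pbb(Y=1\mid H_t)\) almost surely for all \(t\). Each period adds \(\log(f_1/f_0)(\Delta X_t)\) to the posterior log-odds. Efficiency therefore means that, at each volume in the design,
\begin{equation}
f_1(x)=e^xf_0(x)\qquad\text{for a.e. }x.
\label{eq:eff}
\end{equation}

\begin{definition}[Feasibility]
A population is \emph{feasible} if it is the population of some model \eqref{eq:model} satisfying \eqref{eq:eff}. A pair of real random variables \((U_0,U_1)\) is \emph{calibrated} if \(\Ebb\,\phi(U_1)=\Ebb[e^{U_0}\phi(U_0)]\) for all measurable \(\phi\ge0\).
\end{definition}

\begin{lemma}[Basic properties]
\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] \(\mu\) is feasible if and only if there is a calibrated pair such that \(U_0\) has a density and \(U_1-U_0\sim\mu\).
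\item[(b)] Finite mixtures and convolutions of feasible populations are feasible. Every population with \(d_->0\) is feasible.
\item[(c)] If \((U_0,U_1)\) is calibrated, so is \((-U_1,-U_0)\). A feasible population can be realized with \(m_{k,y}=(2y-1)d_k/2\) and symmetric noise laws.
\item[(d)] In (a), \(U_0\) and \(U_1\) have finite exponential moments of all orders.
\item[(e)] A feasible population satisfies \(\Ebb e^{-D/2}<1\), and hence \(\eta>0\).
\end{enumerate}
\end{lemma}

\begin{remark}[Heavy tails]
By (d), the three-type model of \citet[Example~3.1]{MMB} is never efficient at a volume where its Student-\(t\) type has positive weight. This is one reason to leave the noise laws free.
\end{remark}

\subsection{Volume as a Number of Trades}

Suppose that a period contains \(n\) trades, whose types are drawn independently and whose impacts add. The latent type of the period is then the composition of its trades, and its population is the convolution power \(\mu^{*n}\). We call \(\mu\) \emph{feasible at volume \(n\)} if \(\mu^{*n}\) is feasible. As in \eqref{eq:model}, the noise of a period may depend on its type. It need not be a sum of independent contributions from the trades.

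\section{Feasibility Analysis: Criteria, Ceilings, and Rigidity}
\label{sec:theory}

\subsection{Clearance and the Feasibility Criterion}

By Lemma~\ref{lem:basic}, a population with \(d_->0\) is feasible at every volume, and one with \(\eta\le0\) is feasible at none. In the remaining case \(d_-\le0<\eta\), define
\[
\Lambda(\lambda):=\log\Ebb e^{\lambda D},\qquad
I(s):=\sup_{\lambda\in\R}\{\lambda s-\Lambda(\lambda)\},\qquad
R(h):=\max\{s:I(s)\le\max(h,0)\}.
\]
The Cram\'er transform \(I\) is continuous and convex on \([d_-,d_+]\), infinite elsewhere, and zero only at \(\eta\). Thus \(R:\R\to[\eta,d_+]\) is nondecreasing and uniformly continuous.

\begin{definition}[Clearance]
For \(s\in[d_-,0]\), define \(h_i=h_i(s)\) by
\begin{equation}
h_0=I(s),\qquad h_1=I(s)+\frac s2,\qquad h_{i+1}-2h_i+h_{i-1}=R(h_i)\quad(i\ge1).
\label{eq:rec}
\end{equation}
The \emph{clearance} of \(\mu\) is \(\Cl(\mu):=\min_{s\in[d_-,0]}\min_{i\ge0}h_i(s)\).
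\end{definition}

Since \(h_{i+1}-h_i\ge s/2+i\eta\), only the indices \(i\le\lceil|d_-|/(2\eta)\rceil\) matter. Each \(h_i\) is continuous in \(s\), so the minimum is attained.

\begin{theorem}[Exact feasibility criterion]
\label{thm:main}
Let \(\mu\) be a population with \(d_-\le0<\eta\). The following are equivalent:
\begin{enumerate}
\item[(i)] \(\mu\) is feasible at some volume;
\item[(ii)] \(\mu\) is feasible at all sufficiently large volumes;
\item[(iii)] \(\Cl(\mu)>0\).
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Calibration relates the Cram\'er transforms of \(U_0\) and \(U_1\). Passing back and forth between them through the joint transform produces a nonnegative sequence lying strictly below \((h_i)_{i\ge1}\). Conversely, we attach to each nonpositive atom of \(\mu^{*n}\) a chain of informed atoms that follows \eqref{eq:rec}. When \(\Cl(\mu)>0\), these chains use an exponentially small part of the informed weight, and the rest receives Gaussian noise. See Appendix~\ref{app:main}.
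\end{proof}

\begin{remark}[Interpretation]
A period with total impact \(ns<0\) moves probability in the wrong direction and leaves an imbalance in \eqref{eq:eff}. Informed periods can repair it, but each repair creates an imbalance at another price level. The \(i\)th repair needs probability about \(e^{-nh_i}\), and \(nR(h_i)\) is the largest impact available with that probability. The population is infeasible when some repair needs more probability than exists.
\end{remark}

\subsection{A Closed Form for Comparable Impacts}

\begin{corollary}[One inequality decides]
\label{cor:closed}
Suppose \(\mu\) has a positive atom, let \(a\) be the smallest one, and assume \(d_-\ge-2a\). Then \(\mu\) is feasible at all large volumes if and only if
\begin{equation}
\sum_k\rho_ke^{-d_k/2}<1.
\label{eq:index}
\end{equation}
The statement is false if the factor \(2\) in the assumption is replaced by any larger number.
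\end{corollary}

For small impacts, \eqref{eq:index} reads \(\eta>\Ebb D^2/4\) to second order. The average impact must therefore outweigh the dispersion of impacts.

\subsection{The Manipulation Ceiling for a Single Trade}

At volume one there are further restrictions. For \(b>0\), let
\[
S_N(b):=\sum_{i=1}^{N-1}e^{-b\,i(N-i)/2},\qquad S(b):=\max_{N\ge2}S_N(b).
\]
The maximum exists because \(S_N(b)\le(N-1)e^{-b(N-1)/2}\).

\begin{theorem}[Sharp ceiling]
\label{thm:ceiling}
Every calibrated pair satisfies
\begin{equation}
\Pbb(U_1-U_0\le-b)\ \le\ S(b)\,\Pbb(U_1-U_0>0).
\label{eq:ceiling}
\end{equation}
Conversely, if \(N\) attains \(S(b)\), then every population \(\rho_+\delta_{(N-1)b}+\rho_0\delta_0+\rho_-\delta_{-b}\) with \(\rho_-<S(b)\rho_+\) is feasible. Hence
\[
\sup_{\mu\ \mathrm{feasible}}\mu\bigl((-\infty,-b]\bigr)=\frac{S(b)}{1+S(b)}.
\]
This exceeds \(1/2\) if and only if \(b<\log2\). It equals \(1/(1+e^{b/2})\) for \(b\ge2\log2\), and it is \(1-\Theta(\sqrt b)\) as \(b\to0\).
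\end{theorem}

\begin{proof}[Proof sketch]
If \(w\) is bounded and \(w(-x)=-e^xw(x)\), then \(w(U_1)+w(-U_0)\) has mean zero. We construct such a \(w\) for which this variable dominates \(\1\{U_1-U_0\le-b\}-S(b)\1\{U_1>U_0\}\). Equality is approached by cycles of \(N-1\) manipulative steps and one informed step. See Appendix~\ref{app:ceiling}.
\end{proof}

\begin{remark}[Unknown nuisance parameters]
Inequality \eqref{eq:ceiling} needs neither densities nor finitely many types. Suppose the nuisance parameter has a prior independent of \(Y\), and \(P_1\) equals the marginal posterior. Drawing the parameter along with the type gives a calibrated pair, so the ceiling applies to the prior-averaged weights.
\end{remark}

\subsection{Weak Signals and an Arithmetic Threshold}

The next result shows how irregular the single-trade problem becomes once the informed impact is also prescribed.

\begin{theorem}[Weak-signal threshold]
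\label{thm:weak}
Fix \(\alpha\in(0,1)\) and \(\rho_0\in[0,1)\). For \(L>0\), consider the populations
\(\rho_+\delta_{\alpha L}+\rho_0\delta_0+\rho_-\delta_{(\alpha-1)L}\), indexed by their mean \(\eta\). There is a threshold \(\eta^*(L)\) above which they are feasible and below which they are not, and
\[
\lim_{L\to0}\frac{\eta^*(L)}{L^2}=\frac{1-\rho_0}{12}\times
\begin{cases}1-q^{-2},&\alpha=p/q\text{ in lowest terms},\\ 1,&\alpha\text{ irrational}.\end{cases}
\]
\end{theorem}

\begin{proof}[Proof sketch]
Calibration gives \(\eta=\Ebb[U_0(e^{U_0}-1)]\approx\Ebb U_0^2\). After noise trades are removed, the limiting law of \(U_0/L\) modulo one is invariant under rotation by \(\alpha\). The least second moment compatible with this invariance gives the constant. See Appendix~\ref{app:weak}.
\end{proof}

\subsection{Rigidity under a Common Noise Law}

Say that \(\mu\) is \emph{feasible with common noise} if \eqref{eq:eff} holds for
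\[
\Delta X=(2Y-1)D/2+Z,
\]
for some \(Z\) that has a density and is independent of \((Y,D)\). Define the entire function \(A(z):=\Ebb e^{zD/2}\).

\begin{theorem}[Common noise]
\label{thm:common}
\leavevmode
\begin{enumerate}
\item[(a)] If \(d_->0\), then \(\mu\) is feasible with common noise.
\item[(b)] If \(d_-\le0\) and some \(\mu^{*n}\) is feasible with common noise, then two complex zeros of \(A\) sum to a negative integer. For fixed distinct impacts, this fails for Lebesgue-almost every weight vector.
\item[(c)] Let \(\mu=\rho_+\delta_a+\rho_-\delta_{-b}\), with \(a,\rho_+,\rho_->0\) and \(b\ge0\). Then \(\mu\) is feasible with common noise if and only if
\[
a>b\qquad\text{and}\qquad\frac4{a+b}\log\frac{\rho_+}{\rho_-}\in\{1,2,3,\dots\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Efficiency is a difference equation for the moment generating function of \(Z\). An infinite product solves it. Without the coincidence of zeros in (b), any admissible solution is a multiple of that product, which comes from a density only when \(d_->0\). See Appendix~\ref{app:common}.
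\end{proof}

\section{Computation and Examples}
\label{sec:examples}

Evaluating \(\Cl(\mu)\) requires a minimization over one variable \(s\), with at most \(\lceil|d_-|/(2\eta)\rceil\) steps of \eqref{eq:rec} for each value. The examples below use only closed formulas.

\paragraph{Example 1 (An informed majority is not enough).} The population \(0.6\,\delta_1+0.4\,\delta_{-1}\) has \(\eta=0.2\), but \(\Ebb e^{-D/2}\approx1.023\). It is infeasible at every volume.

\paragraph{Example 2 (Volume helps).} The population \(\frac12\delta_4+\frac12\delta_{-1}\) is infeasible at volume one, because \(S(1)=2/e<1\). It is feasible at all large volumes, because \(\Ebb e^{-D/2}\approx0.892\).

\paragraph{Example 3 (A rare, strong manipulator).} Put weight \(\frac12e^{-3}\approx0.025\) on impact \(-6\) and the rest on impact \(2\). Then \(\eta\approx1.80\) and \(\Ebb e^{-D/2}\approx0.859\). At \(s=-6\), however, \(h_1=\log2\) and \(h_2=\log2-1<0\). This population is infeasible at every volume.

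\medskip
Table~\ref{tab} compares the single-trade ceiling with the supremum over populations feasible at some volume. The latter is \(e^{-b/2}\): Lemma~\ref{lem:basic}(e) gives the upper bound, and Corollary~\ref{cor:closed} with a large informed impact gives the lower bound.

\begin{table}[h]
\centering
\caption{Supremum of the share of traders with impact at most \(-b\)}
\label{tab}
\begin{tabular}{lccccc}
\toprule
\(b\)&\(0.1\)&\(0.5\)&\(\log2\)&\(1\)&\(2\)\\
\midrule
Maximizing \(N\)&8&4&3&3&2\\
Feasible at volume one&0.796&0.568&0.500&0.424&0.269\\
Feasible at some volume&0.951&0.779&0.707&0.607&0.368\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

Requiring the price to be the posterior restricts who can be trading, even when the noise is arbitrary. The restriction is expressed by the clearance, and often by the single number \(\sum_k\rho_ke^{-d_k/2}\). Many weak manipulators can be compatible with an exactly efficient price, while a few strong ones can rule it out. In particular, efficiency does not imply that manipulative trades are rare.

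The results have three main limitations. They concern exact efficiency, and at large volume the obstruction in Theorem~\ref{thm:main} lies in exponentially rare periods, so it need not produce a large average pricing error. They establish the existence of noise laws, without deriving those laws from a trading game. They also keep the conditional independence and location structure of \eqref{eq:model}.

We have not determined the smallest volume at which a population of positive clearance becomes feasible. Theorem~\ref{thm:weak} indicates that the answer depends on the arithmetic of the impacts. The extension to more than two outcomes, where impacts are vectors, is also open.

\appendix
\part*{Appendix}

\section{Proofs and Auxiliary Results}

We call a finite, finitely supported measure feasible if it is a nonnegative multiple of a feasible population. By Lemma~\ref{lem:basic}(b), finite sums of feasible measures are feasible.

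\subsection{Calibrated pairs}

\subsubsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
(a) Given a model, draw \(k\) and \(\varepsilon\) once and put \(U_y=m_{k,y}+s_k\varepsilon\). Then \eqref{eq:eff} says that the pair is calibrated. Given a pair, take one type for each atom \(d\) of \(\mu\), with locations \(0\) and \(d\), unit scale, and noise distributed as \(U_0\) given \(U_1-U_0=d\).

(b) Mixtures and independent sums of calibrated pairs are calibrated, and they retain densities. For \(d>0\), the pair \(U_0\sim\cN(-d/2,d)\), \(U_1=U_0+d\) is calibrated.

(c) Calibration applied to \(e^{-x}\phi(-x)\) gives \(\Ebb[e^{-U_1}\phi(-U_1)]=\Ebb\,\phi(-U_0)\). This reflection preserves \(D=U_1-U_0\) and reverses the sign of \(Z=(U_0+U_1)/2\). Mix the pair equally with its reflection, and write \(U_y=(2y-1)D/2+Z\).

(d) Let \(M(u)=\Ebb e^{uU_0}\) and \(c=\max|d_k|\). Then \(M(u+1)=\Ebb e^{uU_1}\) lies between \(e^{-c|u|}M(u)\) and \(e^{c|u|}M(u)\). Since \(M(0)=1\), the function \(M\) is finite at all integers, and by convexity everywhere.

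(e) We have \(\Ebb e^{U_0}=\Ebb e^{-U_1}=1\), so
\[
2-2\,\Ebb e^{-D/2}=\Ebb\bigl(e^{U_0/2}-e^{-U_1/2}\bigr)^2.
\]
The right side vanishes only if \(U_0=-D/2\) almost surely, which is impossible for a variable with a density. Jensen's inequality then gives \(\eta>0\).
\end{proof}

\subsubsection{A construction from sequences}

For a positive sequence \((\ell_i)_{i\in\Z}\), define its \emph{curvatures} by
\[
c_i:=\log\frac{\ell_i^2}{\ell_{i-1}\ell_{i+1}}.
\]
Two consecutive terms and the curvatures determine the sequence.

\begin{lemma}
\label{lem:ladder}
Suppose the \(c_i\) take finitely many values and are positive for all large \(|i|\). Then for every \(\epsilon>0\) the measure
\[
\sum_{i\in\Z}\ell_i\,\frac{\sinh(\epsilon i)}{\epsilon i}\,\delta_{c_i}
\]
is feasible. The fraction is read as \(1\) at \(i=0\).
\end{lemma}

\begin{proof}
The hypothesis gives \(\ell_i=O(e^{-ci^2})\) for some \(c>0\), so the measure is finite. Put \(x_i=\log(\ell_{i-1}/\ell_i)\). Draw \((i,t)\in\Z\times[-\epsilon,\epsilon]\) with density proportional to \(\ell_ie^{-ti}\), and set
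\[
U_0=x_i+t,\qquad U_1=x_{i+1}+t.
\]
Then \(U_0\) has a density and \(U_1-U_0=c_i\). The identity \(\ell_{i-1}e^{-t(i-1)}=e^{x_i+t}\ell_ie^{-ti}\), with a shift of the index, shows that the pair is calibrated. Integrating over \(t\) gives the stated weights.
\end{proof}

\begin{lemma}
\label{lem:periodic}
Let \((\ell_i)\) be positive with period \(N\), and let \(a>0\). Then \(\sum_{i=1}^N\ell_i\delta_{c_i}\) is a limit of feasible measures supported on \(\{c_1,\dots,c_N,a\}\). In particular, \(\delta_0+t\delta_a\) is feasible for every \(t>0\).
\end{lemma}

\begin{proof}
Keep \(\ell_i\) for \(0\le i\le rN\), and continue the sequence with curvature \(a\) at all \(i\le0\) and \(i\ge rN\). The two tails have finite mass independent of \(r\). Apply Lemma~\ref{lem:ladder}, divide by \(r\), and let \(\epsilon\to0\) and then \(r\to\infty\). For the last claim, take \(\ell_i\equiv1\) and add a multiple of \(\delta_a\).
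\end{proof}

\subsection{The feasibility criterion}
\label{app:main}

\subsubsection{Proof of Theorem~\ref{thm:main}: (i) implies (iii)}

\begin{proof}
For \(\mu^{*n}\), the functions \(I\) and \(R\) become \(nI(\cdot/n)\) and \(nR(\cdot/n)\). Hence \(\Cl(\mu^{*n})=n\Cl(\mu)\), and we may assume that \(\mu\) itself is feasible. Take a pair as in Lemma~\ref{lem:basic}(a).

\paragraph{Step 1: The joint Cram\'er transform.}
By Lemma~\ref{lem:basic}(d), \(\Psi(u,v):=\log\Ebb e^{uU_0+vU_1}\) is finite and smooth on \(\R^2\). The pair is not supported on a line, because \(U_0\) has a density while \(D=U_1-U_0\) is nonconstant and takes finitely many values. So \(\Psi\) is strictly convex.

Let \(J\ge0\) be the Legendre transform of \(\Psi\), and let \(J_0,J_1\) be the Cram\'er transforms of \(U_0,U_1\). Cram\'er's theorem and the contraction principle \citep[Theorems~2.2.30 and~4.2.1]{DZ} show that \(J\) has compact level sets and that
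\begin{equation}
J_0(x)=\min_yJ(x,y),\qquad J_1(y)=\min_xJ(x,y),\qquad I(s)=\min_{y-x=s}J(x,y).
\label{eq:contract}
\end{equation}
Calibration gives \(\Psi(0,v)=\Psi(v+1,0)\), and therefore
\begin{equation}
J_0(x)=J_1(x)+x.
\label{eq:shift}
\end{equation}

\paragraph{Step 2: A strict inequality at the starting point.}
Fix \(s\in[d_-,0]\), so that \(0<I(s)<\infty\). Choose \(x_0,x_1\) with \(x_1-x_0=s\) and \(J(x_0,x_1)=I(s)\). One of \(x_1\) and \(-x_0\) is at most \(s/2\). The reflection in Lemma~\ref{lem:basic}(c) exchanges them, so we may assume \(x_1\le s/2\). We claim that
\begin{equation}
J_1(x_1)<I(s).
\label{eq:strict}
\end{equation}

If not, \eqref{eq:contract} gives \(J_1(x_1)=J(x_0,x_1)=I(s)\). Since \(U_1\) has no atoms, \(J_1\) is finite only in the interior of the convex hull of its support. The supremum defining \(J_1(x_1)\) is therefore attained, say at \(v_*\). It follows that \((0,v_*)\) maximizes the strictly concave function
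\[
(u,v)\mapsto ux_0+vx_1-\Psi(u,v),
\]
so \((x_0,x_1)=\nabla\Psi(0,v_*)\). Thus \(s\) is the mean of \(D\) under an equivalent probability, and \(s\in(d_-,d_+)\). The supremum defining \(I(s)\) is then attained at some \(\lambda\), and \((-\lambda,\lambda)\) maximizes the same function. Uniqueness forces \(\lambda=0\), so \(I(s)=0\). This contradiction proves \eqref{eq:strict}.

\paragraph{Step 3: Comparison with the recursion.}
For \(i\ge1\), define successively \(\tilde h_i:=J_0(x_i)\ge0\) and a point \(x_{i+1}\) with \(J(x_i,x_{i+1})=\tilde h_i\). By \eqref{eq:contract} and \eqref{eq:shift},
\[
\tilde h_{i+1}\le\tilde h_i+x_{i+1},\qquad x_{i+1}-x_i\le R(\tilde h_i).
\]
The second inequality holds because \(I(x_{i+1}-x_i)\le\tilde h_i\).

We show by induction that \(\tilde h_i<h_i\) and \(x_i\le h_i-h_{i-1}\); in particular, every \(\tilde h_i\) is finite. For \(i=1\), this follows from \eqref{eq:shift}, \eqref{eq:strict} and \(x_1\le s/2\). If it holds at \(i\), then monotonicity of \(R\) gives
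\[
x_{i+1}\le h_i-h_{i-1}+R(h_i)=h_{i+1}-h_i,\qquad
\tilde h_{i+1}\le\tilde h_i+x_{i+1}<h_{i+1}.
\]
Hence \(h_i(s)>0\) for all \(i\) and \(s\). The minimum defining \(\Cl(\mu)\) is attained, so it is positive.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}: (iii) implies (ii)}

Since (ii) trivially implies (i), this completes the theorem.

\begin{proof}
Let \(K\) be the number of atoms of \(\mu\).

\paragraph{Step 1: A recursion with slack.}
For \(\gamma>0\), let \(h_i^\gamma(s)\) solve \eqref{eq:rec} with \(R(h-\gamma)\) in place of \(R(h)\). Put \(r_i(s):=R(h_i^\gamma(s)-\gamma)\in[\eta,d_+]\). Since \(R\ge\eta\),
\[
h_i^\gamma(s)\ge id_-/2+\eta\,i(i-1)/2 .
\]
Choose \(N\ge1\) so that the right side is at least \(I(d_+)+i\) for all \(i>N\).

For \(i\le N\), uniform continuity of \(R\) gives \(h_i^\gamma\to h_i\) uniformly in \(s\) as \(\gamma\to0\). Since \(\Cl(\mu)>0\), we can fix \(\gamma\) with \(h_i^\gamma(s)\ge\gamma\) for all \(s\) and all \(i\le N\). For these indices, \(I(r_i)\le h_i^\gamma-\gamma\). With \(\kappa:=\min(1,\gamma/N)\), the two ranges of \(i\) together give
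\begin{equation}
h_i^\gamma(s)\ge I(r_i(s))+\kappa i\qquad(i\ge1,\ s\in[d_-,0]).
\label{eq:slack}
\end{equation}

\paragraph{Step 2: The supply of informed atoms.}
There are numbers \(\epsilon_n\to0\) with the following property. For every \(r\in[\eta,d_+]\), the measure \(\mu^{*n}\) has an atom \(c\) with
\begin{equation}
c\ge nr,\qquad \mu^{*n}\{c\}\ge e^{-n(I(r)+\epsilon_n)}.
\label{eq:supply}
\end{equation}
Indeed, \(I(r)=\mathrm{KL}(\nu\|\mu)\) for a law \(\nu\) of mean \(r\), which is an exponential tilt of \(\mu\) or is \(\delta_{d_+}\). Round the weights of \(\nu\) down to multiples of \(1/n\) and put the remainder on \(d_+\). The new law \(\nu'\) has mean at least \(r\). By uniform continuity on the simplex, its divergence from \(\mu\) is \(I(r)+o(1)\), uniformly in \(r\). Finally, \(n\) draws from \(\mu\) have empirical law \(\nu'\) with probability at least \((n+1)^{-K}e^{-n\mathrm{KL}(\nu'\|\mu)}\) \citep[Lemma~2.1.9]{DZ}.

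\paragraph{Step 3: One sequence for each nonpositive atom.}
Let \(ns\le0\) be an atom of \(\mu^{*n}\), and let \(\ell_0\) be its mass. Chernoff's bound gives \(\ell_0\le e^{-nI(s)}\). Define an even sequence as follows. Set \(\ell_{\pm1}=\ell_0e^{-ns/2}\), so that \(c_0=ns\). For \(i\ge1\), let the curvature \(c_i=c_{-i}\) be the atom supplied by \eqref{eq:supply} for \(r=r_i(s)\).

The sequence \(-\frac1n\log\ell_i-h_i^\gamma(s)\) takes the same nonnegative value at \(i=0\) and \(i=1\). Its second differences for \(i\ge1\) are \(c_i/n-r_i(s)\ge0\). It is therefore nonnegative for all \(i\ge0\). By \eqref{eq:slack} and \eqref{eq:supply},
\[
\ell_i\le e^{-n(\kappa i-\epsilon_n)}\,\mu^{*n}\{c_i\}\qquad(i\ge1).
\]
Lemma~\ref{lem:ladder} with \(\epsilon=1\) now gives a feasible measure \(\nu_s=\ell_0\delta_{ns}+\nu_s^+\). Here \(\nu_s^+\) is supported on \((0,\infty)\) and
\[
\nu_s^+\le\beta_n\,\mu^{*n},\qquad\beta_n:=2\sum_{i\ge1}e^{\,i-n(\kappa i-\epsilon_n)}.
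\]

\paragraph{Step 4: Assembly.}
The measure \(\mu^{*n}\) has at most \((n+1)^K\) atoms, and \(\beta_n\) decays exponentially. For large \(n\), the difference \(\mu^{*n}-\sum_s\nu_s\) is thus a nonnegative measure supported on \((0,\infty)\). It is feasible by Lemma~\ref{lem:basic}(b). Hence \(\mu^{*n}\) is a finite sum of feasible measures.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:closed}}

\begin{proof}
Necessity follows from Lemma~\ref{lem:basic}(e) applied to \(\mu^{*n}\). Now assume \eqref{eq:index}. Then \(\eta>0\), and we may suppose \(d_-\le0\).

\paragraph{Step 1: A comparison of exponential moments.}
Fix \(\lambda\ge0\). For \(d\ne0\),
\[
e^{\lambda d}-e^{-(\lambda+1)d/2}=(1-e^{-d/2})\chi(d),\qquad
\chi(d):=e^{\lambda d/4}\,\frac{\sinh((3\lambda+1)d/4)}{\sinh(d/4)}.
\]
The function \(\chi\) is positive, and it is nondecreasing on \((0,\infty)\). For \(t>0\),
\[
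\frac{\chi(-2t)}{\chi(t)}=e^{-3\lambda t/4}\,\frac{\cosh((3\lambda+1)t/4)}{\cosh(t/4)}\le1.
\]
So \(\chi\le\chi(a)\) on the negative atoms and \(\chi\ge\chi(a)\) on the positive atoms. Since \(1-e^{-d/2}\) has the sign of \(d\),
\[
\Ebb e^{\lambda D}-\Ebb e^{-(\lambda+1)D/2}\ge\chi(a)\bigl(1-\Ebb e^{-D/2}\bigr)>0.
\]

\paragraph{Step 2: The recursion turns after one step.}
Use \(-(\lambda+1)/2\) in the supremum defining \(I(s)\). For \(s\in[d_-,0]\) and \(\lambda\ge0\), this gives
\[
h_1(s)\ge\lambda|s|/2-\Lambda\bigl(-(\lambda+1)/2\bigr)>\lambda|s|/2-\Lambda(\lambda).
\]
Taking \(\lambda=0\) shows that \(h_1>0\). If \(|s|/2\ge\eta\), taking the supremum over \(\lambda\ge0\) gives \(h_1\ge I(|s|/2)\), so \(R(h_1)\ge|s|/2\). If \(|s|/2<\eta\), the same conclusion follows from \(R\ge\eta\). Thus \(h_2\ge h_1\), and the later increments are positive. Hence \(\Cl(\mu)>0\).

\paragraph{Step 3: Sharpness.}
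Fix \(\beta>2\). Put weight \(\frac12e^{-\beta a/2}\) on \(-\beta a\) and the rest on \(a\). For large \(a\), we have \(\Ebb e^{-D/2}\le\frac12+e^{-a/2}<1\). At \(s=-\beta a\), however, \(h_1=\log2\) and \(h_2\le\log2-\beta a/2+a<0\).
\end{proof}

\subsection{Single-trade bounds}

\subsubsection{Proof of Theorem~\ref{thm:ceiling}}
\label{app:ceiling}

\begin{proof}
Write \(S=S(b)\). For \(j\in\Z\), put \(E_j(t):=\exp(jt+bj(j-1)/2)\).

\paragraph{Step 1: A block inequality.}
For integers \(l<n\),
\begin{equation}
\sum_{l<j<n}E_j(t)\le\frac S2\bigl(E_l(t)+E_n(t)\bigr).
\label{eq:block}
\end{equation}
To see this, let \(N=n-l\). The weighted arithmetic--geometric mean inequality gives
\[
E_{l+i}=E_l^{1-i/N}E_n^{i/N}e^{-bi(N-i)/2}\le\Bigl(\frac{N-i}NE_l+\frac iNE_n\Bigr)e^{-bi(N-i)/2}.
\]
Sum over \(0<i<N\) and use the symmetry \(i\leftrightarrow N-i\).

For \(t\in[0,b]\), define
\[
F(t):=\inf_{n\ge1}\Bigl\{\frac S2E_n(t)-\sum_{j=1}^{n-1}E_j(t)\Bigr\}.
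\]
Since \(E_j(0)=E_{1-j}(0)\), inequality \eqref{eq:block} with \(l=1-n\) shows that each expression in braces is nonnegative at \(t=0\). That expression is the product of \(E_n(t)\) and \(S/2-\sum_jE_j(t)/E_n(t)\), and both factors are nondecreasing in \(t\). So \(F\) is nonnegative and nondecreasing. Since \(E_j(b-t)=E_{-j}(t)\) and \(E_0=1\), inequality \eqref{eq:block} with \(l<0<n\) gives
\begin{equation}
F(t)+F(b-t)\ge1.
\label{eq:F}
\end{equation}

\paragraph{Step 2: An auxiliary function.}
Define \(g\) on \([0,\infty)\) recursively by \(g(0)=0\) and
\[
g(t):=\begin{cases}
\min\{F(t),1/2\},&0<t\le b/2,\\
1-g(b-t),&b/2<t<b,\\
1+\sup_{0\le y\le t-b}e^{-y}g(y),&t\ge b.
\end{cases}
\]
By \eqref{eq:F}, \(g(b/2)=1/2\). Thus \(g\) is nondecreasing, and \(g(t)+g(b-t)=1\) on \([0,b]\). Also \(g\le F\) on \([0,b)\), by \eqref{eq:F} and the monotonicity of \(F\). We claim that
\begin{equation}
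e^{-x}g(x)\le S/2\qquad(x\ge0).
\label{eq:gbound}
\end{equation}
Unrolling the recursion shows that \(e^{-x}g(x)\) is the supremum of
\[
\sum_{j=1}^{n-1}e^{-(y_j+\dots+y_{n-1})}+g(y_0)\,e^{-(y_0+\dots+y_{n-1})}
\]
over chains with \(y_0\in[0,b)\), \(y_j\ge y_{j-1}+b\) and \(y_{n-1}=x\). Put \(t=y_0\). Since \(y_j\ge t+jb\), this expression is at most
\(\bigl(\sum_{j=1}^{n-1}E_j(t)+g(t)\bigr)/E_n(t)\). That is at most \(S/2\), because \(g(t)\le F(t)\). This proves \eqref{eq:gbound}, and it shows that \(g\le1+S/2\).

\paragraph{Step 3: The upper bound.}
For \(t\ge0\), set \(w(-t):=g(t)\) and \(w(t):=-e^{-t}g(t)\). Then \(w\) is bounded and \(w(-x)=-e^xw(x)\) on \(\R\). Calibration gives \(\Ebb[w(U_1)+w(-U_0)]=0\). To obtain \eqref{eq:ceiling}, it suffices to prove
\[
w(u)+w(u')\ge\1\{u+u'\le-b\}-S\,\1\{u+u'>0\}.
\]
There are three cases.
\begin{itemize}
\item If \(u+u'>0\), use \(w\ge-S/2\), which follows from \eqref{eq:gbound}.
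\item If \(u,u'\le0\), the left side is \(g(|u|)+g(|u'|)\ge0\). It is at least \(1\) when \(|u|+|u'|\ge b\), by monotonicity and \(g(t)+g(b-t)=1\).
\item Otherwise, up to order, \(0<u'\le-u\). The left side is \(g(|u|)-e^{-u'}g(u')\ge0\). It is at least \(1\) when \(|u|\ge u'+b\), by the definition of \(g\).
\end{itemize}

\paragraph{Step 4: Sharpness.}
Let \(N\) attain \(S\), and put \(a=(N-1)b\). Extend \(\ell_i=e^{-bi(N-i)/2}\), \(0\le i\le N\), periodically. The curvature is \(a\) at multiples of \(N\) and \(-b\) elsewhere. By Lemma~\ref{lem:periodic}, \(\delta_a+S\delta_{-b}\) is a limit of feasible measures on \(\{a,-b\}\). Hence \(\delta_{-b}+t\delta_a\) is feasible for every \(t>1/S\). Also \(\delta_0+t'\delta_a\) is feasible for every \(t'>0\). If \(\rho_-<S\rho_+\), we can choose \(t,t'\) with \(\rho_-t+\rho_0t'\le\rho_+\). The population is then a nonnegative combination of these two measures and \(\delta_a\).

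\paragraph{Step 5: Values of \(S\).}
The function \(S\) is strictly decreasing. At \(b=\log2\), we have \(S_2=2^{-1/2}\), \(S_3=1\) and \(S_4=2^{-1/2}+\frac14<1\). For \(N\ge5\), \(S_N\le(N-1)2^{-(N-1)/2}\le1\). So \(S(\log2)=1\).

For \(b\ge2\log2\), we have \(S_N\le(N-1)2^{-(N-2)}e^{-b/2}\le e^{-b/2}=S_2\).

Finally, \(x\mapsto e^{-bx(N-x)/2}\) is bounded by \(1\) and has total variation at most \(2\) on \([0,N]\). Comparing the sum with the integral gives, uniformly in \(N\),
\[
S_N(b)=\sqrt{8/b}\;e^{-z^2}\int_0^ze^{u^2}du+O(1),\qquad z=N\sqrt{b/8}.
\]
The function \(e^{-z^2}\int_0^ze^{u^2}du\) is continuous, positive and bounded on \((0,\infty)\). Hence \(S(b)=\Theta(b^{-1/2})\) as \(b\to0\).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:weak}}
\label{app:weak}

\begin{proof}
The population with \(\rho_-=0\) is feasible by Lemma~\ref{lem:periodic}, and feasibility is preserved under mixtures. So the threshold exists. Put \(v_\alpha=(1-q^{-2})/12\) if \(\alpha=p/q\) in lowest terms, and \(v_\alpha=1/12\) otherwise. For every calibrated pair used below,
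\begin{equation}
\Ebb[U_1-U_0]=\Ebb[U_0(e^{U_0}-1)].
\label{eq:jeffreys}
\end{equation}
This is also the sum of the two KL divergences between the laws of \(U_0\) and \(U_1\).

\paragraph{Step 1: Lower bound.}
It suffices to consider feasible populations along a sequence \(L\to0\) with \(\eta=O(L^2)\). Since \(x(e^x-1)\ge c\min(x^2,|x|)\) for some \(c>0\), the pairs \((U_0,U_1)/L\) are tight. Pass to a weak limit \((V_0,V_1)\). By Pinsker's inequality, \(V_0\) and \(V_1\) have the same law. Their difference lies in \(\{\alpha,0,\alpha-1\}\) and is zero with probability \(\rho_0\).

The two variables still have the same law conditionally on \(V_0\ne V_1\). Under this conditioning, the law of \(V_0\) modulo one is therefore invariant under rotation by \(\alpha\). Let \(\|x\|\) be the distance from \(x\) to \(\Z\). For irrational \(\alpha\), the invariant law is uniform, and \(\|V_0\|^2\) has conditional mean \(1/12\). For \(\alpha=p/q\), each orbit is represented in \([-\frac12,\frac12)\) by \(q\) points with spacing \(1/q\). Their mean square is at least their variance, which is \(v_\alpha\). In both cases, \eqref{eq:jeffreys} and Fatou's lemma give
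\[
\liminf\eta/L^2\ge\Ebb V_0^2\ge(1-\rho_0)v_\alpha.
\]

\paragraph{Step 2: Upper bound when \(\rho_0=0\).}
Let \(p/q\in(0,1)\) be in lowest terms. Let \(y_i\in(-\frac12,\frac12)\) represent \((q-1)/(2q)+ip/q\) modulo one. Over one period, \(y_i\) runs through \(q\) points with spacing \(1/q\) and sum zero. The sequence defined by \(\ell_0=1\) and \(\ell_i=\ell_{i-1}e^{-Ly_i}\) is therefore periodic, with curvatures
\[
c_i=L(y_{i+1}-y_i)\in\{Lp/q,\ L(p/q-1)\}.
\]
Draw \(i\in\{1,\dots,q\}\) with probability proportional to \(\ell_i\), and set \((U_0,U_1)=L(y_i,y_{i+1})\). This pair is calibrated. By Lemma~\ref{lem:periodic}, the law of \(U_1-U_0\) is a limit of feasible populations on the same two points.

If \(\alpha\) is rational, take \(p/q=\alpha\). Then \(\ell_i\to1\) as \(L\to0\), and \eqref{eq:jeffreys} equals \((v_\alpha+o(1))L^2\).

If \(\alpha\) is irrational, take \(p/q\in(\alpha-L^2,\alpha)\). The likelihood ratio between the laws of \(U_1\) and \(U_0\) lies between \(e^{-L/2}\) and \(e^{L/2}\). Every weak limit of \(U_0/L\) is thus supported on \([-\frac12,\frac12]\) and invariant modulo one under rotation by \(\alpha\), so it is uniform. Again \eqref{eq:jeffreys} equals \((v_\alpha+o(1))L^2\). Convolve the feasible approximations with \(\delta_{L(\alpha-p/q)}\). This preserves feasibility, produces the required impacts, and adds at most \(L^3\) to the mean.

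\paragraph{Step 3: Adding noise traders.}
If \(\nu\) is a feasible population from Step~2, then
\((1-\rho_0-t\rho_0)\nu+\rho_0(\delta_0+t\delta_{\alpha L})\)
is feasible for small \(t>0\). Letting \(t\to0\) multiplies the mean by \(1-\rho_0\).
\end{proof}

\subsection{Common noise}
\label{app:common}

\subsubsection{Proof of Theorem~\ref{thm:common}}

\begin{proof}
By Lemma~\ref{lem:basic}(d), a noise variable \(Z\) gives an efficient market if and only if \(M(z):=\Ebb e^{zZ}\) is entire and
\begin{equation}
M(z)A(z)=M(z+1)A(-z-1).
\label{eq:diff}
\end{equation}

\paragraph{Step 1: A product solution, and part (a).}
Write
\[
B(z):=\frac{e^{-zd_-/2}A(z)}{\mu\{d_-\}}=1+\sum_k\gamma_ke^{\beta_kz},\qquad
\Phi(z):=\prod_{j\ge1}B(z-j)B(-z-j),
\]
where \(\gamma_k,\beta_k>0\). The product converges uniformly on vertical strips, and \(\Phi(z+1)/\Phi(z)=B(z)/B(-z-1)\). Hence
\[
M_0(z):=e^{d_-z^2/2}\,\Phi(z)/\Phi(0)
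\]
solves \eqref{eq:diff}.

Let \(W_j,W_j'\) be independent variables with moment generating function \(B(z-j)/B(-j)\). Each takes finitely many values, and \(\Pbb(W_j\ne0)\) is summable. So \(W:=\sum_j(W_j-W_j')\) is discrete, with moment generating function \(\Phi/\Phi(0)\). If \(d_->0\), take \(Z\) to be \(W\) plus an independent \(\cN(0,d_-)\) variable.

\paragraph{Step 2: The quotient is entire.}
For (b), note that \(A^n\) has the same zeros as \(A\), so we may take \(n=1\). Suppose that \(d_-\le0\), that \(M\) solves \eqref{eq:diff}, and that no two zeros of \(A\) sum to a negative integer. The quotient \(Q:=M/M_0\) is meromorphic with period one.

Let \(\zeta\) be a zero of \(M_0\), with real part so large that \(B(-\zeta-j)\ne0\) for all \(j\ge1\). Let \(l\ge1\) be the largest integer with \(A(\zeta-l)=0\). Iterating \eqref{eq:diff} gives
\[
M(z)\prod_{j=0}^{l-1}A(j-z)=M(z-l)\prod_{j=1}^lA(z-j).
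\]
No factor \(A(j-\zeta)\) on the left vanishes, since \((j-\zeta)+(\zeta-l)\) is a negative integer. So \(M\) vanishes at \(\zeta\) to at least the order of \(\prod_{j=1}^lA(z-j)\), which is the order of \(M_0\). Thus \(Q\) has no poles in a right half-plane. By periodicity it is entire.

\paragraph{Step 3: The quotient is constant, and part (b).}
By Dirichlet's simultaneous approximation theorem, there are \(y_m\to\infty\) with \(e^{\mathrm i\beta_ky_m}\to1\) for every \(k\). Then \(\Phi(x\pm\mathrm iy_m)\to\Phi(x)\ge1\), uniformly for \(x\in[0,1]\). Since \(|M(x+\mathrm iy)|\le M(x)\), for large \(m\) we obtain
\[
|Q(x\pm\mathrm iy_m)|\le Ce^{d_-y_m^2/2}\le C\qquad(x\in[0,1]).
\]
The maximum principle on \(\mathbb C/\Z\) shows that \(Q\) is bounded. Hence \(Q\equiv Q(0)=1\). The displayed bound then forces \(d_-=0\). So \(Z\) has the law of \(W\), which has no density. This proves the condition on zeros.

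Now fix the impacts. If there is only one, \(A\) has no zeros. Otherwise, replace \(\rho_k\) by \(\rho_ke^{td_k/2}/A(t)\), which translates all zeros by \(-t\). The zero set is countable, so the condition holds for at most countably many real \(t\). In the coordinates \(\log(\rho_k/\rho_1)\), these one-parameter families are parallel lines. The exceptional set is a countable union of closed sets, as one sees by bounding the two zeros. By Fubini's theorem it is null.

\paragraph{Step 4: Part (c).}
Put \(\tau=(a-b)/4\), \(\sigma=(a+b)/4\) and \(r=\sigma^{-1}\log(\rho_+/\rho_-)\). Then \(A(z)\) is a positive multiple of \(e^{\tau z}\cosh(\sigma(z+r/2))\), whose zeros all have real part \(-r/2\). By (b), \(r\) must be a positive integer. For such \(r\), equation \eqref{eq:diff} becomes
\[
\frac{M(z+1)}{M(z)}=e^{\tau(2z+1)}\,\frac{\cosh(\sigma(z+r/2))}{\cosh(\sigma(z+1-r/2))},
\]
which is solved by
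\[
M_1(z):=e^{\tau z^2}\prod_{j=1}^{r-1}\frac{\cosh(\sigma(z+j-r/2))}{\cosh(\sigma(j-r/2))}.
\]
If \(\tau>0\), this is the moment generating function of a Gaussian variable plus \(r-1\) independent variables with values \(\pm\sigma\). That sum is the required noise.

If \(\tau<0\), the ratio \(M(x+1)/M(x)\) would tend to zero as \(x\to+\infty\). This is impossible, because log-convexity of \(M\) makes the ratio positive and nondecreasing.

If \(\tau=0\), any solution \(M\) agrees with \(M_1\) on the nonnegative integers. Then \(e^Z\) has the moments of a finitely supported law. Such a law is determined by its moments, so \(Z\) has no density.
\end{proof}

\end{document}
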